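# A Complete Characterization of Tightness for the Running Intersection Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Pia and Khajavirad proved that the running intersection relaxation equals the multilinear polytope for kite-free β-acyclic hypergraphs, and asked for a characterization of all hypergraphs with this property. We answer their question. The relaxation is tight if and only if the hypergraph is β-acyclic and contains none of three hypergraphs, on four, five, and six nodes. In particular, tightness can be recognized in polynomial time. Outside this class, no system of inequalities with at most one negative edge coefficient each describes the multilinear polytope. We also show that, for every β-acyclic hypergraph, the running intersection relaxation implies all valid inequalities with this sign pattern and has an extended formulation of polynomial size.

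**Keywords:** multilinear polytope • running intersection inequalities • hypergraph acyclicity • forbidden subhypergraphs • polyhedral relaxations

## 1. Introduction

### 1.1. The Multilinear Polytope and Its Relaxations

Let $G=(V,E)$ be a hypergraph, where $V$ is finite and $E$ is a set of subsets of $V$ with at least two nodes each. The *multilinear polytope* of $G$ (Del Pia and Khajavirad [6]) is

$$\mathrm{MP}_G:=\operatorname{conv}\Big\{z\in\{0,1\}^{V\cup E}: z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.$$

Optimizing a polynomial over binary points amounts to linear optimization over such a polytope. It is therefore useful to know exactly when a given family of valid inequalities describes $\mathrm{MP}_G$.

For the two simplest families the answer is known. The standard linearization is tight precisely for Berge-acyclic hypergraphs (Buchheim et al. [3], Del Pia and Khajavirad [7]), which extends a theorem of Padberg [18] on graphs. The flower relaxation is tight precisely for γ-acyclic hypergraphs [7].

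Del Pia and Khajavirad [8] introduced the running intersection relaxation $\mathrm{MP}^{\mathrm{RI}}_G$, whose inequalities have been used successfully in the global solver BARON (Del Pia et al. [12]). Their main result [8, Theorem 3] states that $\mathrm{MP}_G=\mathrm{MP}^{\mathrm{RI}}_G$ if $G$ is β-acyclic and has no *kite*. A kite is a triple of edges $e_0,e_1,e_2$ such that $e_0\cap e_1$ and $e_0\cap e_2$ are incomparable and share at least two nodes. They showed that β-acyclicity is necessary but not sufficient, remarked that the absence of kites is not necessary, and left the exact characterization open [8, Section 3.3.4].

Later convex hull results for acyclic hypergraphs use additional variables. Following the algorithm of Del Pia and Di Gregorio [5], Del Pia and Khajavirad [9] constructed a polynomial-size extended formulation of $\mathrm{MP}_G$ for every β-acyclic hypergraph. They also proved that the complete edge relaxation is an extension of $\mathrm{MP}_G$ exactly for α-acyclic hypergraphs [10]. New cutting planes in the original space include the extended flower inequalities of Khajavirad [17] and the spanning-tree inequalities of Dettori and Di Gregorio [13]. To our knowledge, kite-free β-acyclicity has remained the most general known sufficient condition for $\mathrm{MP}_G=\mathrm{MP}^{\mathrm{RI}}_G$; see the account in [13].

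### 1.2. Our Contribution

We prove that $\mathrm{MP}_G=\mathrm{MP}^{\mathrm{RI}}_G$ if and only if $G$ is β-acyclic and none of the following hypergraphs can be obtained from $G$ by restricting its edges to a subset of the nodes and discarding edges (Theorem 1):

$$\begin{aligned}
H_4&:\quad 23,\ 123,\ 234,\ 1234;\\
H_5&:\quad 123,\ 234,\ 345,\ 1234,\ 2345;\\
H_6&:\quad 123,\ 456,\ 2345,\ 12345,\ 23456.
\end{aligned}\tag{1}$$

Here $H_s$ has nodes $1,\dots,s$, and $123$ stands for the edge $\{1,2,3\}$. Up to relabeling, $H_4$ is Example 2 in [8]. The other two obstructions appear to be new. Each of the three has a kite, so our theorem contains Theorem 3 of [8], which we do not use in the proof.

The characterization applies to more than one relaxation. Call a valid inequality $az\le\alpha$ for $\mathrm{MP}_G$ *single-center* if $a_e<0$ for at most one edge $e$. The node coefficients are unrestricted. Flower, extended flower, running intersection, and spanning-tree inequalities are all single-center. We show that outside the above class even the system of all single-center inequalities fails to describe $\mathrm{MP}_G$.

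We also determine what $\mathrm{MP}^{\mathrm{RI}}_G$ is when $G$ is β-acyclic but the relaxation is not tight. For every β-acyclic $G$, it is the set defined by all single-center inequalities (Theorem 2). As a consequence, for β-acyclic hypergraphs of any rank one can optimize over $\mathrm{MP}^{\mathrm{RI}}_G$ in polynomial time (Corollary 2). We do not give an explicit description of $\mathrm{MP}_G$ for all β-acyclic hypergraphs, which is a separate open problem (Del Pia and Khajavirad [11]).

As in [5, 9], our proofs remove one nest point at a time. We certify membership in $\mathrm{MP}_G$ by constructing subsets of the unit interval, in the manner of Zuckerberg [19]. The main new ingredient is an exchange of neighbors between two running intersection inequalities (Proposition 2), which succeeds whenever the three obstructions are absent.

### 1.3. Organization

Section 2 restates the running intersection inequalities in terms of covers and collects the basic tools. Section 3 contains the characterization of tightness. Section 4 compares running intersection inequalities with general single-center inequalities. Two longer proofs are deferred to Section 5.

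## 2. Running Intersection Inequalities and Covers

A *term* of $G$ is an edge or a singleton $\{u\}$ with $u\in V$. We index vectors by terms and write $z_u$ for $z_{\{u\}}$. A *family* is a finite multiset of subsets of $V$, whose members are terms unless we say otherwise. We write $\mathcal A+\mathcal B$ for the multiset union of two families, $V(\mathcal A)$ for the union of the members of $\mathcal A$, and $X-v$ for $X\setminus\{v\}$. The *trace* of a set $k$ on $X$ is $k\cap X$.

### 2.1. The Relaxation

Given an ordering $k_1,\dots,k_n$ of a family of sets, let $N(k_i):=k_i\cap\bigcup_{j<i}k_j$. The ordering is a *running intersection ordering* if, for each $i\ge2$, the set $N(k_i)$ is contained in some $k_j$ with $j<i$.

Let $e_0\in E$, and let $e_1,\dots,e_n$, with $n\geq 0$, be other edges that meet $e_0$. Suppose that $e_0\cap e_1,\dots,e_0\cap e_n$ is a running intersection ordering. Put $I:=\{i\in\{1,\dots,n\}:N(e_0\cap e_i)\ne\emptyset\}$ and $V_0:=e_0\setminus\bigcup_{i=1}^n e_i$, and choose $u_i\in N(e_0\cap e_i)$ for each $i\in I$. In the complemented variables $w:=\mathbf 1-z$, the corresponding *running intersection inequality* of [8] reads

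$$w_{e_0}\le\sum_{v\in V_0}w_v+\sum_{i=1}^n w_{e_i}-\sum_{i\in I}w_{u_i}.\tag{2}$$

It is valid for $\mathrm{MP}_G$ [8, Proposition 1]. In this form it resembles the bound of Hunter [16] on the probability of a union of events.

The *running intersection relaxation* $\mathrm{MP}^{\mathrm{RI}}_G$ is defined by all inequalities (2), together with

$$0\le w_u\le w_k\le1\qquad\text{for all terms }k\text{ and all }u\in k.\tag{3}$$

Inequalities (3) and the case $n=0$ of (2) form the standard linearization. We include both bounds for isolated nodes.

Let $\mathrm{MP}^{\mathrm{SC}}_G$ be the set of points that satisfy all single-center inequalities. Written in the variables $z$, inequalities (2) and (3) are single-center, so

$$\mathrm{MP}_G\subseteq\mathrm{MP}^{\mathrm{SC}}_G\subseteq\mathrm{MP}^{\mathrm{RI}}_G.\tag{4}$$

### 2.2. β-Acyclic Hypergraphs

A *β-cycle* consists of distinct nodes $v_1,\dots,v_t$, with $t\ge3$, and edges whose traces on $\{v_1,\dots,v_t\}$ are $\{v_1,v_2\},\dots,\{v_{t-1},v_t\},\{v_t,v_1\}$. A hypergraph without β-cycles is *β-acyclic*. We use two classical facts.

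First, a family of sets without β-cycles has a *join tree* (Beeri et al. [1], Fagin [15]). This is a tree on the members of the family in which the members containing any given node form a subtree. In a rooted join tree, a nonroot leaf meets the union of all other members inside its parent. Listing parents before children therefore gives a running intersection ordering.

Second, every β-acyclic hypergraph with at least one node has a *nest point*, that is, a node such that the edges containing it form a chain under inclusion (Brouwer and Kolen [2], Duris [14]).

**For the rest of Section 2, the hypergraph $G$ is β-acyclic.**

For a family $\mathcal A$ of sets, let $\Gamma(\mathcal A)$ be the graph on $V(\mathcal A)$ in which two nodes are adjacent if some member contains both. For $W\subseteq V$, let $\Gamma(\mathcal A,W)$ be its subgraph induced by $W\cap V(\mathcal A)$. We call $Z\subseteq V$ *convex* if, for every family $\mathcal A$ of terms, every chordless path of $\Gamma(\mathcal A)$ with both ends in $Z$ lies in $Z$.

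**Lemma 1.** *The following hold.*

(i) *Terms are convex, and so are intersections of convex sets. If $Z$ is convex and $v$ is a nest point, then $Z-v$ is convex.*

(ii) *If $Z$ is convex and $\mathcal A$ is a family of terms, then $\mathcal A+\{Z\}$ has a join tree.*

(iii) *If two terms share a node outside a term $f$, then their traces on $f$ are comparable.*

**Proof.** A member containing two consecutive nodes of a chordless path contains no other node of the path. Suppose that a chordless path with ends in a term $k$ leaves $k$. Take a subpath whose ends are in $k$ and whose interior is nonempty and disjoint from $k$. The members along this subpath form a β-cycle with $k$, a contradiction. The statement on intersections is immediate. An interior node of a chordless path lies in two incomparable edges, so it is not a nest point. This proves (i).

A β-cycle of $\mathcal A+\{Z\}$ must use $Z$. In the graph of the other sets of the cycle, the nodes of the cycle form a chordless path that has its ends in $Z$ and leaves $Z$. This contradicts convexity and proves (ii).

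For (iii), suppose that $r\in(h\cap k)\setminus f$, $a\in(h\cap f)\setminus k$, and $b\in(k\cap f)\setminus h$. Then $f,h,k$ form a β-cycle on $r,a,b$. □

### 2.3. The Cost of a Cover

A *weight vector* is a vector $w$ that satisfies (3). Fix one. Let $m(X):=\max_{u\in X}w_u$, with $m(\emptyset):=0$, and let $W_t:=\{u\in V:w_u>t\}$. Denote by $\kappa(\mathcal A,W)$ the number of connected components of $\Gamma(\mathcal A,W)$. The *cost* of a family $\mathcal A$ of terms is

$$c(\mathcal A):=\sum_{k\in\mathcal A}\big(w_k-m(k)\big)+\int_0^1\kappa(\mathcal A,W_t)\,dt.\tag{5}$$

This definition involves no ordering. The next lemma connects it with (2).

**Lemma 2.** *Let $k$ be a term and $N:=k\cap V(\mathcal A)$. Then*

$$c(\mathcal A+\{k\})\le c(\mathcal A)+w_k-m(N),$$

*with equality if $N$ is empty or is contained in a member of $\mathcal A$. In particular, for every running intersection ordering of $\mathcal A$,*

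$$c(\mathcal A)=\sum_{k\in\mathcal A}\big(w_k-m(N(k))\big).\tag{6}$$

**Proof.** If $W_t$ meets $k$ but not $N$, then adding $k$ creates one new component. This happens for a set of values $t$ of measure $m(k)-m(N)$. For all other $t$, the number of components does not increase. It does not decrease either if $N$ is empty or lies in a member of $\mathcal A$, because then no two components are merged. □

In particular, $c(\{k\})=w_k$, and adding a singleton contained in $V(\mathcal A)$ leaves the cost unchanged.

A family $\mathcal A$ of terms is a *cover* of $X$ if $X\subseteq V(\mathcal A)$. It *avoids* $v$ if $v\notin V(\mathcal A)$. A cover of $X$ is *reduced* if any two different members $k,k'$ satisfy

$$k\cap k'\subseteq X\qquad\text{and}\qquad k\cap X\not\subseteq k'.$$

A reduced cover has no repeated members. If $X\neq\emptyset$, then each of its members meets $X$.

**Lemma 3.** *Every cover of a nonempty convex set $X$ has a subfamily that is a reduced cover of $X$ and has no larger cost.*

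**Proof.** Call a member $k$ of a cover $\mathcal A$ *removable* if $k\cap\big(X\cup V(\mathcal A\setminus\{k\})\big)$ lies in another member. Deleting a removable member leaves a cover, and by Lemma 2 it does not increase the cost. We may thus assume that no member is removable.

Root a join tree of $\mathcal A+\{X\}$ at the added set $X$. A leaf whose parent is not the root would be removable. Hence all members of $\mathcal A$ are children of the root, and any two of them intersect inside $X$. Now $k\cap X\subseteq k'$ would make $k$ removable, so the cover is reduced. □

A weight vector $w$ is *admissible* if $w_g\le c(\mathcal A)$ for every term $g$ and every cover $\mathcal A$ of $g$.

**Lemma 4.** *If $z\in\mathrm{MP}^{\mathrm{RI}}_G$, then $w=\mathbf 1-z$ is admissible.*

**Proof.** By Lemma 3, it suffices to consider a reduced cover $\mathcal A$ of a term $g$. If $g$ is a singleton or $g\in\mathcal A$, then $\mathcal A$ has only one member, and the inequality follows from (3) or is trivial.

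Otherwise, let $e_0:=g$, and let $e_1,\dots,e_n$ be a running intersection ordering of the edges in $\mathcal A$. These edges meet $g$, and their pairwise intersections lie in $g$. Their traces on $g$ therefore form a running intersection ordering with the same sets $N(\cdot)$. The singletons in $\mathcal A$ are exactly those of the nodes in $V_0$. Choose each $u_i$ of maximum weight in $N(e_i)$. By (6), the right-hand side of (2) is then $c(\mathcal A)$. □

### 2.4. Removing a Nest Point

Let $\mu$ denote Lebesgue measure. Given measurable sets $A_u\subseteq[0,1)$, we write $A_X:=\bigcup_{u\in X}A_u$. Each $\xi\in[0,1)$ defines a binary point of $\mathrm{MP}_G$ whose coordinate $k$ is one exactly when $\xi\notin A_k$. Averaging over $\xi$ gives

$$\big(1-\mu(A_k)\big)_{k}\in\mathrm{MP}_G.\tag{7}$$

Let $v$ be a nest point, and let $\{v\}=e_0\subset e_1\subset\dots\subset e_n$ be the terms containing $v$. Denote by $G-v$ the hypergraph on $V-v$ whose terms are the sets $k-v$, where $k\ne\{v\}$ is a term of $G$. It is again β-acyclic. The next lemma is a version for sets of the step by which a nest point is reinserted in [9].

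**Lemma 5.** *Let measurable sets $A_u\subseteq[0,1)$ be given for $u\ne v$, and put $b_i:=\mu(A_{e_i-v})$. Suppose that*

$$y_0\le\dots\le y_n\le1\qquad\text{and}\qquad y_0-b_0\ge\dots\ge y_n-b_n\ge0.$$

*Then $A_v$ can be chosen so that $\mu(A_{e_i})=y_i$ for $i=0,\dots,n$.*

**Proof.** Put $B_i:=A_{e_i-v}$, so that $B_0=\emptyset$. Let $B_{n+1}:=[0,1)$ and $b_{n+1}:=y_{n+1}:=1$. For $0\le i\le n$, the number $(y_i-b_i)-(y_{i+1}-b_{i+1})$ lies between $0$ and $b_{i+1}-b_i$. Choose a subset of $B_{i+1}\setminus B_i$ of this measure, and let $A_v$ be the union of the chosen sets. Then $\mu(A_v\setminus B_i)=y_i-b_i$. □

**Lemma 6.** *Let $w$ and $w'$ be weight vectors of $G$ and $G-v$ that agree on the nodes in $V-v$, with cost functions $c$ and $c'$. Let $\mathcal A$ be a reduced cover of a set $X$ in $G-v$. For each $p\in\mathcal A$, choose a term $\hat p$ of $G$ with $\hat p-v=p$. Then the chosen terms form a reduced cover $\hat{\mathcal A}$ of $X$ in $G$, at most one of them contains $v$, and*

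$$c'(\mathcal A)=c(\hat{\mathcal A})-\sum_{p\in\mathcal A}(w_{\hat p}-w'_p).$$

**Proof.** Two chosen terms containing $v$ would be comparable, which is impossible because $\mathcal A$ is reduced. Hence the two families have the same pairwise intersections and the same traces on $X$. A running intersection ordering of $\mathcal A$ gives one of $\hat{\mathcal A}$ with the same sets $N(\cdot)$, and (6) applies. □

## 3. The Characterization of Tightness

### 3.1. Forbidden Hypergraphs

We say that $G$ *contains* a hypergraph $H$ if the nodes of $H$ can be identified with a subset $U\subseteq V$ so that every edge of $H$ is the trace on $U$ of an edge of $G$. Equivalently, the incidence matrix of $H$ is a submatrix of that of $G$, up to permuting rows and columns. Thus $G$ is β-acyclic exactly when it contains no cycle graph.

**Theorem 1.** *For every hypergraph $G$, the following are equivalent.*

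(i) $\mathrm{MP}_G=\mathrm{MP}^{\mathrm{RI}}_G$.

(ii) $\mathrm{MP}_G=\mathrm{MP}^{\mathrm{SC}}_G$.

(iii) *$G$ is β-acyclic and contains none of the hypergraphs $H_4,H_5,H_6$ in (1).*

By (4), statement (i) implies (ii). We prove that (ii) implies (iii) in Section 3.2, and that (iii) implies (i) in Section 3.3.

One can test β-acyclicity in polynomial time [15], and one can search for the three obstructions by listing the traces on all sets of at most six nodes. This gives the following.

**Corollary 1.** *Given $G$, one can decide in polynomial time whether $\mathrm{MP}_G=\mathrm{MP}^{\mathrm{RI}}_G$.*

The next two examples are not covered by the kite-free theorem. Their edges are intervals of integers, so they are β-acyclic. Both use a feature shared by the three obstructions: the node set $U$ has distinct nodes $a,b$ such that $U-a$, $U-b$, and $U\setminus\{a,b\}$ are all edges. These three sets cannot all be initial or final segments of a linear order on $U$.

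**Example 1.** Let $V=\{1,\dots,n\}$ with $n\ge4$, and let $E$ consist of all initial and final segments of $V$ with at least two nodes. The edges $V$, $V-1$, and $V-n$ form a kite. Every trace on a set $U$ is an initial or final segment of $U$, so no obstruction is present. Hence $\mathrm{MP}_G=\mathrm{MP}^{\mathrm{RI}}_G$. □

**Example 2.** Let $r\ge2$ and $n\ge2r-1$, and let $E$ consist of all sets of $r$ consecutive integers in $V=\{1,\dots,n\}$. The relaxation is tight if and only if $r\le4$.

For $r\le3$, the edges are too small to produce an obstruction. For $r=4$, the edges $2345$, $1234$, and $3456$ form a kite. However, $H_6$ requires an edge with five nodes, and the node set $U$ of a copy of $H_4$ or $H_5$ would consist of four or five consecutive integers. All traces on such a set are initial or final segments. For $r\ge5$, the edges starting at $1,2,3,r-1,r$ give $H_5$ on the nodes $2,\ r-1,\ r,\ r+1,\ 2r-2$. □

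### 3.2. Necessity of the Condition

Write $z\wedge z'$ for the componentwise minimum of two vectors. Call $G$ *min-closed* if $z\wedge z'\in\mathrm{MP}_G$ whenever $z,z'\in\mathrm{MP}_G$ agree on all nodes. The link between sign patterns and closure under minima is classical (Cottle and Veinott [4]).

**Proposition 1.** *If $\mathrm{MP}_G=\mathrm{MP}^{\mathrm{SC}}_G$, then $G$ is β-acyclic and contains none of $H_4,H_5,H_6$.*

**Proof.** Let $z,z'\in\mathrm{MP}_G$ agree on all nodes, and let $az\le\alpha$ be a single-center inequality. If an edge $g$ has $a_g<0$, we may assume by symmetry that $z_g\le z'_g$. Then $a(z\wedge z')\le az\le\alpha$. Hence $G$ is min-closed.

Suppose that $G$ contains $H$ on the node set $U$. Consider the face of $\mathrm{MP}_G$ on which $z_u=1$ for all $u\notin U$. Keep the coordinates of $U$ and, for each edge of $H$, the coordinate of one edge of $G$ with that trace. This projection maps the face onto $\mathrm{MP}_H$ and commutes with $\wedge$. Preimages of two points that agree on $U$ agree on $V$. Therefore $H$ is min-closed as well.

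It remains to show that cycle graphs and $H_4,H_5,H_6$ are not min-closed. We identify a binary point of the multilinear polytope with its set of nodes of value one.

Consider a cycle with node set $U=\{1,\dots,t\}$. Let $z$ be the average of the points $\{1\}$ and $U-1$, and let $z'$ be the average of $\{2\}$ and $U-2$. All node coordinates equal $1/2$. At $z\wedge z'$, the expression $z_u+z_v-2z_{\{u,v\}}$ equals one on three edges and zero on all others. At a binary point, it equals one if the ends of the edge have different values, and zero otherwise. So each binary point in a convex combination giving $z\wedge z'$ would change value exactly three times around the cycle, which is impossible.

For $H_4$, $H_5$, and $H_6$, respectively, we use the inequalities

$$\begin{aligned}
z_{123}+z_{234}-z_{1234}-z_{23}&\le0,\\
z_{123}+z_{234}+z_{345}-z_{1234}-z_{2345}-z_3&\le0,\\
z_{123}+z_{2345}+z_{456}-z_{12345}-z_{23456}&\le1.
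\end{aligned}$$

They are valid, because their slacks at a binary point are

$$\begin{gathered}
z_2z_3(1-z_1)(1-z_4),\\
z_2z_3(1-z_1)(1-z_4)+z_3z_4(1-z_2)(1-z_5)+z_3(1-z_2)(1-z_4),\\
z_2z_3(1-z_1)(1-z_4z_5)+z_4z_5(1-z_6)(1-z_2z_3)+(1-z_2z_3)(1-z_4z_5).
\end{gathered}$$

Let $z$ and $z'$ be the averages of the binary points in the following table.

| | Points averaged in $z$ | Points averaged in $z'$ | Left-hand side at $z\wedge z'$ |
|---|---|---|---|
| $H_4$ | $123,\ 234,\ \emptyset$ | $1234,\ 2,\ 3$ | $(1+1-0-1)/3$ |
| $H_5$ | $123,\ 2345,\ 4$ | $1234,\ 345,\ 2$ | $(1+1+1-0-0-2)/3$ |
| $H_6$ | $23456,\ 1456,\ 1235,\ 12346$ | $12345,\ 1236,\ 2456,\ 13456$ | $(2+1+2-0-0)/4$ |

In each row, $z$ and $z'$ agree on all nodes and $z\wedge z'$ violates the inequality. □

### 3.3. Sufficiency of the Condition

The obstructions enter the proof only through the next result, which moves a term containing a nest point from one cover to another. We prove it in Section 5.1.

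**Proposition 2.** *Let $G$ be β-acyclic and contain none of $H_4,H_5,H_6$. Let $w$ be a weight vector and $v$ a nest point. Let $f,e,g$ be terms such that $v\in f\subseteq e$, $g\ne\{v\}$, and either $e\subseteq g$ or $v\notin g$. Suppose that $\mathcal A$ is a reduced cover of $g-v$ with $f\in\mathcal A$, and that $\mathcal B$ is a reduced cover of $e-v$ that avoids $v$. Then there are a cover $\mathcal A'$ of $g-v$ that avoids $v$ and a cover $\mathcal B'$ of $e$ such that*

$$c(\mathcal A')+c(\mathcal B')\le c(\mathcal A)+c(\mathcal B).$$

**Proof of Theorem 1.** It remains to show that (iii) implies (i). By Lemma 4 and (7), it suffices to prove the following: if $G$ satisfies (iii) and $w$ is admissible, then there are measurable sets $A_u\subseteq[0,1)$ with $\mu(A_k)=w_k$ for every term $k$.

We use induction on $|V|$. The case $|V|\le1$ is clear. Let $v$ be a nest point, and let $\{v\}=e_0\subset\dots\subset e_n$ be the terms containing it. For $j\ge1$, let $\mathcal B_j$ have minimum cost among the covers of $e_j-v$ that avoid $v$. By Lemmas 1 and 3, the minimum is attained by a reduced cover, and we choose $\mathcal B_j$ reduced. Define

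$$\delta_{e_i}:=\max\Big\{0,\ \max_{i\le j\le n}\big(w_{e_j}-c(\mathcal B_j)\big)\Big\}\qquad(i=1,\dots,n),$$

and put $\delta_k:=0$ for the terms $k$ that do not contain $v$. The family $\mathcal B_j+\{\{v\}\}$ covers $e_j$ and has cost $c(\mathcal B_j)+w_v$. By admissibility,

$$w_v\ge\delta_{e_1}\ge\dots\ge\delta_{e_n}\ge0.\tag{8}$$

Moreover, every term $g\ne\{v\}$ satisfies

$$w_g-\delta_g\le c(\mathcal A')\qquad\text{for every cover }\mathcal A'\text{ of }g-v\text{ that avoids }v.\tag{9}$$

This follows from admissibility if $v\notin g$, and from the definition of $\delta_g$ if $v\in g$.

**Claim 1.** For every term $g\ne\{v\}$ and every reduced cover $\mathcal A$ of $g-v$ in $G$,

$$w_g-\delta_g\le c(\mathcal A)-\sum_{k\in\mathcal A}\delta_k.$$

**Proof of Claim.** If $\mathcal A$ avoids $v$, this is (9). Otherwise, since $\mathcal A$ is reduced, exactly one member $f$ contains $v$, and $f=e_i$ for some $i\ge1$. Then $\mathcal A$ covers $g$, so $w_g\le c(\mathcal A)$. This settles the case $\delta_f\le\delta_g$.

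Suppose that $\delta_f>\delta_g$. Then $\delta_f=w_{e_j}-c(\mathcal B_j)$ for some $j\ge i$. If $g=e_l$ for some $l$, then $l>j$, since otherwise $\delta_g\ge\delta_f$. Hence $e_j\subseteq g$ or $v\notin g$, and Proposition 2 applies with $e=e_j$ and $\mathcal B=\mathcal B_j$. Using (9) for $\mathcal A'$ and admissibility for $\mathcal B'$, we obtain

$$c(\mathcal A)+c(\mathcal B_j)\ge c(\mathcal A')+c(\mathcal B')\ge(w_g-\delta_g)+w_{e_j}.$$

This is the required inequality $c(\mathcal A)-\delta_f\ge w_g-\delta_g$. □

Applied to covers with one member, Claim 1 gives $w_g-\delta_g\le w_k-\delta_k$ whenever $\emptyset\ne g-v\subseteq k-v$. Consequently,

$$w'_{k-v}:=w_k-\delta_k$$

is well defined on the terms of $G-v$. It is a weight vector that agrees with $w$ on the nodes in $V-v$. By Lemma 6 and Claim 1, we have $w'_{g-v}\le c'(\mathcal A)$ for every reduced cover $\mathcal A$ of $g-v$ in $G-v$. Lemma 3 then shows that $w'$ is admissible.

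The hypergraph $G-v$ satisfies (iii), because every hypergraph contained in it is contained in $G$. By induction, there are sets $A_u$, $u\ne v$, with $\mu(A_{k-v})=w_k-\delta_k$ for all terms $k\ne\{v\}$. We apply Lemma 5 with $y_i:=w_{e_i}$. These numbers are nondecreasing by admissibility and are at most one. The differences $y_i-b_i$ form the sequence in (8). The resulting set $A_v$ completes the induction. □

## 4. Connections with Other Single-Center Inequalities

Dettori and Di Gregorio [13, Proposition 4] exhibit a facet of a multilinear polytope that is defined by a spanning-tree inequality and by no running intersection inequality. We now show that this requires a β-cycle, and that the same is true for every other family of single-center inequalities. The reason is that on a β-acyclic hypergraph the cheapest cover gives a sharp bound for each term taken by itself. This is the content of the next proposition, which we prove in Section 5.2.

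**Proposition 3.** *Let $G$ be β-acyclic, $w$ a weight vector, and $g$ a term. Let $\tau\le1$ satisfy $\tau\le c(\mathcal A)$ for every cover $\mathcal A$ of $g$. Then there are measurable sets $A_u\subseteq[0,1)$ such that $\mu(A_u)=w_u$ for all nodes $u$, $\mu(A_k)\le w_k$ for all terms $k$, and $\mu(A_g)\ge\tau$.*

**Theorem 2.** *If $G$ is β-acyclic, then $\mathrm{MP}^{\mathrm{RI}}_G=\mathrm{MP}^{\mathrm{SC}}_G$. If moreover $E\ne\emptyset$, then $z\in\mathrm{MP}^{\mathrm{RI}}_G$ if and only if, for each $g\in E$, there is a point $z^g\in\mathrm{MP}_G$ with*

$$z^g_u=z_u\ \ \forall u\in V,\qquad z^g_e\ge z_e\ \ \forall e\in E,\qquad z^g_g=z_g.\tag{10}$$

**Proof.** If $E=\emptyset$, both sets are the unit cube, so assume $E\neq\emptyset$. Let $z\in\mathrm{MP}^{\mathrm{RI}}_G$ and $g\in E$. By Lemma 4, Proposition 3 applies with $w=\mathbf 1-z$ and $\tau=w_g$. Then (7) yields a point $z^g\in\mathrm{MP}_G$ that satisfies (10).

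Next, let $z$ be any point for which the points $z^g$ exist, and let $az\le\alpha$ be a single-center inequality. Choose $g\in E$ so that $a_e\ge0$ for all edges $e\ne g$. Then $az\le az^g\le\alpha$, and hence $z\in\mathrm{MP}^{\mathrm{SC}}_G$. Together with (4), this proves both statements. □

Let $r$ be the *rank* of $G$, that is, the largest size of an edge. For β-acyclic $G$, the polytope $\mathrm{MP}_G$ has an explicit extended formulation with at most $(3r-4)|V|+4|E|$ inequalities and at most $(r-1)|V|+|E|$ variables, all of whose data are $0,\pm1$ (Del Pia and Khajavirad [9, Theorem 1], [11, Theorem 6]). Linking $|E|$ copies of this formulation by (10) gives the following.

**Corollary 2.** *If $G$ is β-acyclic of rank $r\ge 2$, then $\mathrm{MP}^{\mathrm{RI}}_G$ has an extended formulation with $O\big(|E|(r|V|+|E|)\big)$ variables and inequalities. Linear optimization and separation over $\mathrm{MP}^{\mathrm{RI}}_G$ can be done in polynomial time for such hypergraphs.*

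The separation algorithm of Del Pia et al. [12] allows cycles and runs in polynomial time for fixed rank. Corollary 2 requires β-acyclicity but places no bound on the rank.

## 5. Technical Proofs

### 5.1. Proof of Proposition 2

We split each of the two covers into two parts and exchange the first parts. The effect on the cost is controlled by a lemma that holds in every β-acyclic hypergraph.

#### 5.1.1. Replacing Part of a Family

**Lemma 7.** *Let $G$ be β-acyclic, $w$ a weight vector, $Z$ a convex set, and $\mathcal Z$ the family of singletons of $Z$. Let $\mathcal P,\mathcal Q,\mathcal R$ be families of terms such that*

(a) *$k\cap Z\not\subseteq k'$ for all $k\in\mathcal P$ and $k'\in\mathcal R$;*

(b) *two nodes of $Z$ that are adjacent in both $\Gamma(\mathcal Q)$ and $\Gamma(\mathcal R)$ are adjacent in $\Gamma(\mathcal P)$;*

(c) *$V(\mathcal P)\cap V(\mathcal R)\subseteq Z\cup V(\mathcal Q)$.*

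*Then*

$$c(\mathcal Q+\mathcal R+\mathcal Z)-c(\mathcal Q+\mathcal Z)\le c(\mathcal P+\mathcal R+\mathcal Z)-c(\mathcal P+\mathcal Z).\tag{11}$$

**Proof.** The sum in (5) contributes $\sum_{k\in\mathcal R}(w_k-m(k))$ to each side of (11). It therefore suffices to fix $W\subseteq V$ and prove (11) with $\kappa(\cdot,W)$ in place of $c$.

For a family $\mathcal D$ of terms, let $L(\mathcal D)$ be the set of adjacent pairs of $\Gamma(\mathcal D,W\cap Z)$. Let $o(\mathcal D)$ be the number of components of $\Gamma(\mathcal D,W)$ that are disjoint from $Z$. Let $\rho$ be the rank function of the graphic matroid of the complete graph on $W\cap Z$. A shortest path in $\Gamma(\mathcal D,W)$ between two nodes of $Z$ is chordless, so it stays in $Z$. Hence

$$\kappa(\mathcal D+\mathcal Z,W)=|W\cap Z|-\rho(L(\mathcal D))+o(\mathcal D).\tag{12}$$

Write $P,Q,R$ for $L(\mathcal P),L(\mathcal Q),L(\mathcal R)$. Then $L(\mathcal P+\mathcal R)=P\cup R$ and $L(\mathcal Q+\mathcal R)=Q\cup R$. By (12), the lemma follows from the next two claims.

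**Claim 2.** $\rho(Q\cup R)-\rho(Q)\ge\rho(P\cup R)-\rho(P)$.

**Proof of Claim.** The binary cycle space of the graph $Q\cup R$ is spanned by its chordless cycles. Each chordless cycle lies within one member of $\mathcal Q+\mathcal R$, since otherwise the members along it form a β-cycle. So the cycle space of $Q\cup R$ is the sum of the cycle spaces of $Q$ and $R$. The intersection of these two spaces is the cycle space of $Q\cap R$. The cycle space of a set $L$ of pairs has dimension $|L|-\rho(L)$, and hence

$$\rho(Q\cup R)+\rho(Q\cap R)=\rho(Q)+\rho(R).$$

By (b), we have $Q\cap R\subseteq P\cap R$. Monotonicity and submodularity of $\rho$ now give

$$\rho(Q\cup R)-\rho(Q)=\rho(R)-\rho(Q\cap R)\ge\rho(R)-\rho(P\cap R)\ge\rho(P\cup R)-\rho(P).\qquad\square$$

**Claim 3.** $o(\mathcal Q+\mathcal R)-o(\mathcal Q)\le o(\mathcal P+\mathcal R)-o(\mathcal P)$.

**Proof of Claim.** Let $\nu$ be the number of components of $\Gamma(\mathcal R,W)$ that are disjoint from $Z\cup V(\mathcal P)$.

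Consider a component of $\Gamma(\mathcal Q+\mathcal R,W)$ that is disjoint from $Z$. If it meets $V(\mathcal Q)$, it contains a component counted by $o(\mathcal Q)$. Otherwise it is a component of $\Gamma(\mathcal R,W)$, and by (c) it is disjoint from $V(\mathcal P)$. Thus $o(\mathcal Q+\mathcal R)\le o(\mathcal Q)+\nu$.

Next, root a join tree of $\mathcal P+\mathcal R+\{Z\}$ at the added set $Z$. Every ancestor of a member $k$ contains $k\cap Z$. By (a), no member of $\mathcal P$ has an ancestor in $\mathcal R$. The members of $\mathcal R$ can therefore be deleted one at a time as leaves. A leaf meets the remaining members inside its parent, so a path through nodes that disappear with the leaf can be shortcut within the parent. It follows that distinct components of $\Gamma(\mathcal P+\{Z\},W)$ lie in distinct components of $\Gamma(\mathcal P+\mathcal R+\{Z\},W)$.

In particular, the components counted by $o(\mathcal P)$ lie in distinct components of $\Gamma(\mathcal P+\mathcal R,W)$, none of which meets $Z$. The components counted by $\nu$ are further components of this graph that are disjoint from $Z$. Thus $o(\mathcal P+\mathcal R)\ge o(\mathcal P)+\nu$. This proves the claim and the lemma. □

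#### 5.1.2. The Exchange

Assume the hypotheses of Proposition 2. The set $Z:=(e\cap g)-v$ is convex by Lemma 1. Let $\mathcal Z$ be the family of its singletons. Since $f\subseteq e$, we have $f\cap Z=f\cap(g-v)$. As $\mathcal A$ is reduced,

$$v\notin k\quad\text{and}\quad f\cap Z\not\subseteq k\qquad\text{for all }k\in\mathcal A\setminus\{f\}.\tag{13}$$

We will find partitions $\mathcal A=\mathcal A_1+\mathcal A_2$ and $\mathcal B=\mathcal B_1+\mathcal B_2$, with $f\in\mathcal A_1$, that have the following properties.

- **(A1)** $k\cap Z\not\subseteq k'$ for all $k\in\mathcal A_1$ and $k'\in\mathcal A_2$.
- **(A2)** Two nodes of $Z$ adjacent in both $\Gamma(\mathcal B_1)$ and $\Gamma(\mathcal A_2)$ are adjacent in $\Gamma(\mathcal A_1)$.
- **(A3)** $V(\mathcal A_1)\cap(g\setminus e)\subseteq V(\mathcal B_1)$.
- **(B1)** $h\cap Z\not\subseteq h'$ for all $h\in\mathcal B_1$ and $h'\in\mathcal B_2$.
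- **(B2)** Two nodes of $Z$ adjacent in both $\Gamma(\mathcal A_1)$ and $\Gamma(\mathcal B_2)$ are adjacent in $\Gamma(\mathcal B_1)$.
- **(B3)** $V(\mathcal B_1)\cap(e\setminus g)\subseteq V(\mathcal A_1)$.

Given such partitions, put

$$\mathcal A':=\mathcal B_1+\mathcal A_2+\mathcal Z,\qquad\mathcal B':=\mathcal A_1+\mathcal B_2+\mathcal Z.$$

We have $g-v=Z\cup(g\setminus e)$ and $e-v\subseteq Z\cup(e\setminus g)$. By (A3) and (13), the family $\mathcal A'$ covers $g-v$ and avoids $v$. By (B3) and $f\in\mathcal A_1$, the family $\mathcal B'$ covers $e$.

Lemma 7 applies to $(\mathcal P,\mathcal Q,\mathcal R)=(\mathcal A_1,\mathcal B_1,\mathcal A_2)$. Its conditions (a) and (b) are (A1) and (A2). Condition (c) follows from (A3), because different members of $\mathcal A$ intersect inside $g-v$. In the same way, the lemma applies to $(\mathcal B_1,\mathcal A_1,\mathcal B_2)$. Both $\mathcal A$ and $\mathcal B$ cover $Z$, so adding $\mathcal Z$ does not change their costs. We obtain

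$$\begin{aligned}
c(\mathcal A')-c(\mathcal B_1+\mathcal Z)&\le c(\mathcal A)-c(\mathcal A_1+\mathcal Z),\\
c(\mathcal B')-c(\mathcal A_1+\mathcal Z)&\le c(\mathcal B)-c(\mathcal B_1+\mathcal Z).
\end{aligned}$$

The sum of these inequalities is the inequality of Proposition 2. It remains to construct the partitions.

#### 5.1.3. The Partitions When $e\subseteq g$

Let $\mathcal B_1:=\mathcal B$ and

$$\mathcal A_1:=\{f\}\cup\{k\in\mathcal A:|k\cap h\cap Z|\ge2\text{ for some }h\in\mathcal B\}.$$

Properties (B1)–(B3) hold because $\mathcal B_2$ and $e\setminus g$ are empty. Property (A1) follows from (13) for $k=f$, and from the definition of $\mathcal A_1$ for the other members. No two nodes of $Z$ are adjacent in both $\Gamma(\mathcal B)$ and $\Gamma(\mathcal A_2)$, so (A2) holds.

For (A3), let $k\in\mathcal A_1$ and $a\in k\cap(g\setminus e)$. Then $k\ne f$, so there are $h\in\mathcal B$ and distinct nodes $p,q\in k\cap h\cap Z$. If $a\notin h$, the traces of $h,e,k,g$ on the nodes $v,p,q,a$ are

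$$pq,\quad vpq,\quad pqa,\quad vpqa.$$

They form $H_4$. Hence $a\in h$.

#### 5.1.4. The Partitions When $v\notin g$

Now $Z=e\cap g$. Split $Z$ into $S:=Z\cap f$ and $D:=Z\setminus f$, and let

$$\mathcal B_1:=\{h\in\mathcal B:|h\cap S|\ge2\}.$$

Property (B1) is immediate. We next show that

$$h\cap(e\setminus f)=D\qquad\text{for all }h\in\mathcal B_1.\tag{14}$$

Since $D=g\cap(e\setminus f)$, a failure of (14) gives a node $a\in e\setminus f$ that lies in exactly one of $g$ and $h$. Choose distinct $p,q\in h\cap S$. On the nodes $v,p,q,a$, the traces of $f$ and $e$ are $vpq$ and $vpqa$, and those of $g$ and $h$ are $pq$ and $pqa$ in some order. They form $H_4$, which proves (14).

By (14), we have $h\cap(e\setminus g)\subseteq f$ for all $h\in\mathcal B_1$. Thus (B3) holds whenever $f\in\mathcal A_1$. The choice of $\mathcal A_1$ depends on two cases.

**Case A: $D=\emptyset$ or $\mathcal B_1=\emptyset$.** Let $\mathcal A_1:=\{f\}$. Property (A1) follows from (13). Property (A2) holds because $Z\subseteq f$ or $\mathcal B_1=\emptyset$. Property (A3) holds because $f\subseteq e$. Finally, (B2) holds because no member of $\mathcal B_2$ contains two nodes of $S$.

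**Case B: $D\ne\emptyset$ and $\mathcal B_1\ne\emptyset$.** By (14), any two members of $\mathcal B_1$ have the same nonempty trace on $e\setminus f$. By Lemma 1(iii), their traces on $f$ are comparable, and hence so are their traces on $e-v$. Since $\mathcal B$ is reduced, $\mathcal B_1$ has a single member $h$.

Put $T:=h\cap S$, so that $|T|\ge2$ and $h\cap Z=T\cup D$. Every term that meets $D$ shares with $h$ a node outside $f$. By Lemma 1(iii),

$$k\cap S\text{ and }T\text{ are comparable for every term }k\text{ that meets }D.\tag{15}$$

Define

$$\mathcal A_1:=\{f\}\cup\{k\in\mathcal A:|k\cap Z|\ge2\text{ and }k\cap D\ne\emptyset\}.$$

Property (A1) follows from (13) and this definition. If a member of $\mathcal A_2$ contains two nodes of $Z$, then it is disjoint from $D$, so both nodes lie in $f$. This gives (A2).

If a member $h'$ of $\mathcal B_2$ contains two nodes of $Z$, then it meets $D$, because $|h'\cap S|\le1$. By (15) and $|T|\ge2$, we get $h'\cap S\subseteq T$, and so $h'\cap Z\subseteq h$. This gives (B2).

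Suppose that (A3) fails. Then some $k\in\mathcal A_1$ contains a node $a\in g\setminus e$ with $a\notin h$. We have $k\ne f$, so $v\notin k$, the term $k$ meets $D$, and $|k\cap Z|\ge2$. By (15), there are three possibilities.

1. *$T\subseteq k$.* By (13), there is a node $s\in S\setminus k$. It is not in $T$, and hence not in $h$. Choose distinct $p,q\in T$. The traces of $h,f,k,g$ on the nodes $s,p,q,a$ are
$$pq,\quad spq,\quad pqa,\quad spqa.$$
They form $H_4$.

2. *$\emptyset\ne k\cap S\subsetneq T$.* Choose $p\in T\setminus k$, $q\in T\cap k$, and $d\in k\cap D$. The traces of $f,h,k,e,g$ on the nodes $v,p,q,d,a$ are
$$vpq,\quad pqd,\quad qda,\quad vpqd,\quad pqda.$$
They form $H_5$.

3. *$k\cap S=\emptyset$.* Choose distinct $p,q\in T$ and distinct $d,d'\in k\cap D$. The traces of $f,k,h,e,g$ on the nodes $v,p,q,d,d',a$ are
$$vpq,\quad dd'a,\quad pqdd',\quad vpqdd',\quad pqdd'a.$$
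They form $H_6$.

Each possibility contradicts the assumption on $G$. Hence (A3) holds, and Proposition 2 is proved. □

### 5.2. Proof of Proposition 3

We use induction on $|V|$. If $g$ is a singleton, then $\tau\le c(\{g\})=w_g$, and the sets $A_u:=[0,w_u)$ have the required properties. This includes the case $|V|=1$.

Let $g$ be an edge. Let $v$ be a nest point, and let $\{v\}=e_0\subset\dots\subset e_n$ be the terms containing it. If $v\notin g$, put $\delta:=0$. If $v\in g$, let $\mathcal B$ have minimum cost among the covers of $g-v$ that avoid $v$, and put $\delta:=\max\{0,\tau-c(\mathcal B)\}$. For each term $k$, let $\delta_k:=\delta$ if $v\in k\subseteq g$, and $\delta_k:=0$ otherwise.

If $v\in k\subseteq g$, then $\mathcal B+\{k\}$ covers $g$, and Lemma 2 gives $\tau\le c(\mathcal B)+w_k-m(k-v)$. Together with (3), this shows that

$$w_k-\delta_k\ge m(k-v)\qquad\text{for every term }k.$$

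In particular, $\delta\le w_v$. It also follows that

$$w'_p:=\min\{w_k-\delta_k:\ k\text{ is a term of }G\text{ with }k-v=p\}$$

defines a weight vector of $G-v$ that agrees with $w$ on the nodes in $V-v$.

We claim that every cover $\mathcal A$ of $g-v$ in $G-v$ satisfies $c'(\mathcal A)\ge\tau-\delta$. By Lemma 3, we may assume that $\mathcal A$ is reduced. Form $\hat{\mathcal A}$ as in Lemma 6, using terms that attain the minima in the definition of $w'$. At most one of them contains $v$. If $\hat{\mathcal A}$ covers $g$, then

$$c'(\mathcal A)\ge c(\hat{\mathcal A})-\delta\ge\tau-\delta.$$

Otherwise $v\in g$ and $\hat{\mathcal A}$ avoids $v$, so $c'(\mathcal A)=c(\hat{\mathcal A})\ge c(\mathcal B)\ge\tau-\delta$.

By induction, there are sets $A_u$, $u\ne v$, such that

$$\mu(A_u)=w_u,\qquad\mu(A_{k-v})\le w_k-\delta_k\ \text{ for all terms }k,\qquad\mu(A_{g-v})\ge\tau-\delta.$$

Let $b_i:=\mu(A_{e_i-v})$, and define

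$$y_i:=\max\big\{w_v,\ b_i,\ \min\{b_i+\delta,\tau\}\big\}\qquad(i=0,\dots,n).$$

The numbers $b_i$ are nondecreasing. Hence the numbers $y_i$ are nondecreasing and at most one, and the differences $y_i-b_i$ are nonincreasing and nonnegative. Lemma 5 provides a set $A_v$ with $\mu(A_{e_i})=y_i$ for all $i$. Since $b_0=0$ and $\delta\le w_v$, we have $\mu(A_v)=y_0=w_v$.

If $v\notin g$, then $y_i=\max\{w_v,b_i\}\le w_{e_i}$, and $\mu(A_g)\ge\tau$ holds already. Otherwise $g=e_l$ for some $l$. For $i\le l$, we have $b_i+\delta\le w_{e_i}$. For $i>l$, we have $\tau\le c(\{e_i\})=w_{e_i}$. In both cases $y_i\le w_{e_i}$. Finally, $b_l+\delta\ge\tau$ gives $\mu(A_g)=y_l\ge\tau$. □
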